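# Lower Bounds and Algorithms for Kantorovich Robust Least Squares Problems on the Frobenius Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Mehrotra and Zhang showed that least squares with a Kantorovich ambiguity set is a small conic program when the errors take finitely many values. We determine how far this tractability extends when the errors range over the whole Frobenius ball. The reference measure is finitely supported, and the ground metric is $\ell_p$ for a fixed rational or infinite $p\ge1$. We show that: (1) for every $p\ne2$, including their choice $p=1$, solving the problem to a prescribed number of bits is NP-hard, even with one regressor and a one-point reference measure; (2) for every $p\ne2$, with a growing number of regressors, exact conic formulations can require superpolynomial size; (3) for $p=2$, relative accuracy $\eta$ is attainable in time polynomial in the input length and $\log(1/\eta)$; (4) for every $p$, it is attainable in time polynomial in the input length and $1/\eta$. Under the Exponential Time Hypothesis, a power of $1/\eta$ is necessary whenever $p\neq2$.

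## 1 Introduction

Given $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, the least squares problem minimizes $\|Ax-b\|^2$. When the data carry an error $\xi=[vec(\xi_A);\xi_b]\in\mathbb R^{n'}$, where $n'=m(n+1)$, the loss becomes

$$\phi(x,\xi):=\|(A+\xi_A)x-(b+\xi_b)\|^2. \tag{1.1}$$

Norms without a subscript are Euclidean or Frobenius. El Ghaoui and Lebret [4] let the error range over $\mathscr S_\rho:=\{\xi:\|\xi\|\le\rho\}$ and obtain the closed form

$$\bar\phi(x):=\max_{\xi\in\mathscr S_\rho}\phi(x,\xi)=\Big(\|Ax-b\|+\rho\sqrt{1+\|x\|^2}\Big)^2. \tag{1.2}$$

Mehrotra and Zhang [16] study distributionally robust least squares (DRLS), which minimizes the worst expected loss over a set of probability measures. For moment constraints on $\mathscr S_\rho$, they give an algorithm that is polynomial in the number of bits of accuracy. For a Kantorovich ball with the $\ell_1$ ground metric, they give an exact conic formulation [16, Theorem 6], after replacing $\mathscr S_\rho$ by a finite sample space. It is natural to ask whether either guarantee holds for the Kantorovich model on $\mathscr S_\rho$ itself.

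Let $P^*$ put mass $\pi_j$ on $\xi^j\in\mathscr S_\rho$ for $j=1,\dots,N$. Let $d_p(P,P^*)$ be the least value of $\mathbb E\|\xi-\xi'\|_p$ over couplings of $P$ and $P^*$. We consider

$$r^*:=\min_x r(x),\qquad r(x):=\sup\{\mathbb E_P[\phi(x,\xi)]:\ P(\mathscr S_\rho)=1,\ d_p(P,P^*)\le\epsilon\}. \tag{1.3}$$

Some bound on the support is necessary. Without one, moving mass $\epsilon/t$ over a distance $t\to\infty$ makes $r$ infinite.

The data of (1.3) are rational with total bit length $L$, and $\rho,\epsilon>0$. The exponent $p\geq1$ is fixed and is rational or $\infty$. Constants may depend on $p$. Given a rational $\eta\in(0,1)$, the *value problem* asks for a number within $\eta r^*$ of $r^*$. The *solution problem* asks for an $x$ with $r(x)\le(1+\eta)r^*$.

Transport-based ambiguity sets have been studied extensively since [16]. Mohajerin Esfahani and Kuhn [17] give exact convex formulations for maxima of concave losses, and for convex losses with unrestricted support. Kuhn et al. [13] treat quadratic losses under the Euclidean distance of order two. Blanchet et al. [3] and Stefansson et al. [20] analyze regression with unrestricted support and orders at least two. On the negative side, Hanasusanto and Kuhn [10] prove NP-hardness for two-stage linear programs, and Fiechtner and Blanchet [6] prove it for regret. None of these results covers (1.3), whose complexity has, to our knowledge, not been determined.

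In this paper we classify (1.3) for every $p$. Section 2 gives two lower bounds for $p\ne2$. The value and solution problems are NP-hard with $n=N=1$ when $\eta$ is written in binary, and $r$ in general has no conic formulation of polynomial size. Section 3 shows that $p=2$ is solvable in time polynomial in $L$ and $\log(1/\eta)$. Section 4 gives, for every $p$, an algorithm polynomial in $L$ and $1/\eta$.

## 2 DRLS with a Non-Euclidean Ground Metric

In this section $p\ne2$. To see the idea, take $n=1$, $x=-1$ and a very small nominal residual $Ax-b$. The loss is then close to $\|\xi_A+\xi_b\|^2$. Over $\mathscr S_\rho$ this is maximized on a whole sphere, namely where $\xi_A=\xi_b$ and $\|\xi\|=\rho$. We arrange for the transport cost to single out the vertices of a cube near this sphere. Deciding which vertices lie exactly on the sphere is a partition problem.

### 2.1 An Inequality for the Transport Cost

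For $a,u\in\mathbb R^m$, define

$$\Psi(u):=\|(u+a,\ u-a)\|_p.$$

Vectors in $\mathbb R^k$, $k\le m$, are padded with zeros when used in $\mathbb R^m$.

**Lemma 1** *There is a constant $\theta\in(0,1]$ with the following property. For every sufficiently large $k$ there are an integer $m\ge k$, a rational $\delta>0$, vectors $a,v\in\mathbb Q^m$ and $g\in\mathbb R^m$, and reals $\kappa,\gamma>0$, where the first $k$ entries of $v$ and $g$ vanish. For $s\in\{\pm1\}^k$ put*

$$u^s:=v+\delta s,\qquad R:=\|u^s\|,\qquad \epsilon_0:=\Psi(u^s).$$

*The last two quantities do not depend on $s$, and:*

1. *$R\ge\max\{1,\|a\|\}$.*
2. *If $\big|\|u\|^2-R^2\big|\le\theta$ and $s_iu_i\ge0$ for $i\le k$, then*
$$\Psi(u)\ge\epsilon_0+\kappa(\|u\|^2-R^2)+g^T(u-v)+\gamma\|u-u^s\|^2. \tag{2.1}$$
3. *The numbers $m,R,\kappa,\|g\|,1/\delta,1/\gamma$ are at most $k^{O(1)}$. We can compute $\delta,a,v$ in time $k^{O(1)}$, and $\kappa,g,\epsilon_0$ to $t$ bits in time $(kt)^{O(1)}$.*

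**Proof** We give explicit parameters in four cases. Properties 1 and 3 can be read off from them, so the work is in (2.1). Write $t_i=|u_i|$ and $D=\|u-u^s\|$. Note that $\|u\|\le2R$ and $D\le3R$.

*Case $p=1$.* Take $m=k$, $a=\mathbf 1$, $v=g=0$, $\delta=\theta=1$ and $\kappa=\gamma=1/k$. Then $\Psi(u)=2\sum_i\max\{t_i,1\}$. Inequality (2.1) is the sum over $i$ of

$$2\max\{t_i,1\}-2\ \ge\ \frac{(t_i^2-1)+(t_i-1)^2}{k}=\frac{2t_i(t_i-1)}k,$$

which holds because $0\le t_i\le\sqrt{k+1}\le k$.

*Case $p=\infty$.* Take $m=k+1$, $a=e_m$, $v=g=0$, $\delta=\theta=1$ and $\kappa=\gamma=1/(2k+2)$. Then $\epsilon_0=1$ and $\Psi(u)=\max\{t_1,\dots,t_k,1+t_m\}$. The right side of (2.1), minus one, equals

$$2\kappa\Big(\sum_{i\le k}t_i(t_i-1)+t_m^2\Big)\le2\kappa(\Psi(u)-1)\sum_{i\le m}t_i\le\Psi(u)-1,$$

since $\sum_it_i\le\sqrt m\,\|u\|\le k+1$.

*A reduction for $1<p<\infty$.* Put $\psi_i(t)=|t+a_i|^p+|t-a_i|^p$ and $K=\epsilon_0^p$. Given $\kappa_0,\gamma_0>0$ and a vector $g^0$ whose first $k$ entries vanish, define

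$$E_i:=\psi_i(u_i)-\psi_i(u_i^s)-\kappa_0\big(u_i^2-(u_i^s)^2\big)-g^0_i(u_i-v_i).$$

We claim that it suffices to establish

$$\sum_iE_i\ge2\gamma_0D^2\quad\text{and}\quad K\ge C^2/\gamma_0,\qquad\text{where } C:=3R\kappa_0+\|g^0\|+6R\gamma_0. \tag{2.2}$$

Indeed, let $T=\kappa_0(\|u\|^2-R^2)+(g^0)^T(u-v)+2\gamma_0D^2$. The first condition gives $\Psi(u)^p\ge K+T$. We also have $|T|\le CD$. The second condition therefore gives

$$T^2/K\le\gamma_0D^2,\qquad |T|\le3RC\le C^2/(2\gamma_0)\le K/2.$$

For $|t|\le1/2$ we have $(1+t)^{1/p}\ge1+\frac1p\ln(1+t)\ge1+\frac1p(t-t^2)$. Hence

$$\Psi(u)\ge\epsilon_0+\frac{\epsilon_0}{pK}\,(T-\gamma_0D^2).$$

This is (2.1) with $(\kappa,g,\gamma)=\frac{\epsilon_0}{pK}(\kappa_0,g^0,\gamma_0)$.

*Case $2<p<\infty$.* Take $m=k+1$, $a=\lfloor\sqrt k\rfloor e_m$, $v=g^0=0$, $\delta=\theta=1$, $\kappa_0=p$ and $\gamma_0=(p-2)/2$. For $i\le k$, Bernoulli's inequality gives

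$$E_i-(p-2)(t_i-1)^2=2t_i\big(t_i^{p-1}-(p-1)t_i+p-2\big)\ge0.$$

For the last index, convexity gives $\psi_m(t)\ge2(a_m^2+t^2)^{p/2}\ge2a_m^p+pa_m^{p-2}t^2$. Thus $E_m\ge(p-2)t_m^2$ for large $k$. Finally, $C^2/\gamma_0=O(k)$, whereas $K\ge2\lfloor\sqrt k\rfloor^p$. So (2.2) holds for large $k$.

*Case $1<p<2$.* Fix $t_0\in(0,1)$ with $2p(p-1)(2t_0)^{p-2}\ge6$, and put $\theta=t_0^2/4$ and $\delta=1/k$. We use three groups of indices, where $M_1$ and $M_2$ are powers of $k$ chosen below.

| Group | Size | $a_i$ | $v_i$ |
|---|---|---|---|
| I | $k$ | $1$ | $0$ |
| II | $M_1^2$ | $0$ | $\nu:=k/M_1$ |
| III | $M_2^2$ | $1/M_2$ | $0$ |

Then $R^2=k^2+1/k$ and $\|a\|^2=k+1$. We require $1/k+\nu^2\le t_0^2/4$ and $1/M_2\le t_0$.

In group I, for $|t|<1$,

$$\psi_i(t)=F(t^2),\qquad F(w):=2\sum_{l\ge0}\binom p{2l}w^l.$$

All these coefficients are positive because $1<p<2$. Set

$$\kappa_0=F'(\delta^2),\qquad \gamma_0=\binom p4\delta^2,\qquad g_i^0=\psi_i'(u_i^s)-2\kappa_0u_i^s.$$

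For large $k$ we have $\kappa_0\le2$ and $2\gamma_0\le1$. The vector $g^0$ vanishes outside group II. For every $i$,

$$E_i=B_i-\kappa_0(u_i-u_i^s)^2,\qquad B_i:=\psi_i(u_i)-\psi_i(u_i^s)-\psi_i'(u_i^s)(u_i-u_i^s)\ge0. \tag{2.3}$$

Suppose first that $\|u\|_\infty\le t_0$. In group I, the bound $F''\ge4\binom p4$ gives

$$E_i\ge2\binom p4(t_i^2-\delta^2)^2\ge2\gamma_0(t_i-\delta)^2.$$

In groups II and III, $\psi_i'$ is absolutely continuous and $\psi_i''\ge6$ almost everywhere on $[-t_0,t_0]$. Hence $B_i\ge3(u_i-u_i^s)^2$ and $E_i\ge(u_i-u_i^s)^2$. The first condition of (2.2) follows.

Suppose next that $t_l>t_0$ for some $l$. Let $J$ be the set of indices in group II with $t_i<\nu$. Summing $\nu^2-u_i^2$ over the indices of group II other than $l$ shows that

$$\sum_{i\in J}(\nu^2-u_i^2)\ge(k^2-\nu^2)-(R^2+\theta-t_0^2)\ge t_0^2/2.$$

Each term is at most $2\nu(\nu-u_i)$. By the Cauchy–Schwarz inequality, $\sum_{i\in J}(\nu-u_i)^2\ge t_0^4/(16k^2)$. In group II we have $\psi_i''\ge2p(p-1)\nu^{p-2}$ almost everywhere on $[-\nu,\nu]$, so

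$$\sum_{i\in J}B_i\ge\frac{p(p-1)t_0^4}{16k^2}\Big(\frac{M_1}k\Big)^{2-p}.$$

Choose $M_1=k^{O(1)}$ so that this is at least $54k^2\ge3D^2$. Then (2.3) gives $\sum_iE_i\ge D^2\ge2\gamma_0D^2$.

Finally, $C^2/\gamma_0$ is at most $k^{O(1)}$ and does not depend on $M_2$, while $K\ge2M_2^{2-p}$. A choice $M_2=k^{O(1)}$ therefore gives the second condition of (2.2). ∎

**Remark.** For $p=2$ the function $\Psi$ depends only on $\|u\|$, so it cannot distinguish the points $u^s$ from the rest of their sphere. Lemma 1 is the only place where we use $p\ne2$.

### 2.2 Partition Problems inside the DRLS Objective

For $w\in\mathbb Z^k$, define

$$\mathcal W:=\{s\in\{\pm1\}^k:w^Ts=0\},\qquad f(h):=\max_{s\in\mathcal W}h^Ts.$$

The next proposition shows that, near $x_0:=-e_1$, a suitably magnified DRLS objective reproduces $f$.

**Proposition 1** *Let $k$ and $m$ be as in Lemma 1, and suppose $\mathcal W\ne\emptyset$. Let $n\le k$, let $h:\mathbb R^n\to\mathbb R^k$ be a rational affine map, and let $H\ge1$ be an integer. Put $X=kH(1+\|w\|_1)$. In time polynomial in the bit length of these data, we can construct an instance of (1.3) with $m$ equations, $n$ regressors and $N=1$, and rationals $r_0$ and $\alpha,\tau>0$, such that*

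$$\left|\frac{r(x_0+\tau^4\zeta)-r_0}\alpha-f(h(\zeta))\right|\le\frac1H\qquad\text{whenever }\|\zeta\|\le H,\ \|h(\zeta)\|\le H. \tag{2.4}$$

*Moreover, $|r_0|$ and $1/\alpha$ are at most $X^{O(1)}$.*

**Proof** We write $O^*(\cdot)$ to hide a factor $X^{O(1)}$ that does not depend on $\tau\in(0,1)$. We first allow real data and round them at the end.

*An inequality on a sphere.* Put $\hat y=\omega w$, where $\omega$ is a negative power of $X$ small enough that

$$6R\|\hat y\|\le\theta,\qquad H\|\hat y\|\le\delta/(2H). \tag{2.5}$$

Let $\Sigma$ be the sphere $\|y\|=\bar R$ in $\mathbb R^m$, where $\bar R^2=R^2+\|\hat y\|^2$. For $y\in\Sigma$, the vector $u=y-\hat y$ satisfies $\|u\|\le3R$ and $\|u\|^2-R^2=-2\hat y^Tu$. Hence Lemma 1 applies to $u$. Let $s$ and $D=\|u-u^s\|$ be as there, and put $c=g-2\kappa\hat y$ and $c_0=c^T(\hat y+v)$. Since $\hat y^Tv=0$, inequality (2.1) becomes

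$$c^Ty\le c_0+\Psi(y-\hat y)-\epsilon_0-\gamma D^2. \tag{2.6}$$

The point $y^s:=\hat y+u^s$ satisfies $\|y^s\|^2-\bar R^2=2\omega\delta\,w^Ts$. If $s\in\mathcal W$, then $y^s\in\Sigma$ and $c^Ty^s=c_0$. If $s\notin\mathcal W$, then

$$2\omega\delta\le\big|\|y^s\|^2-\|y\|^2\big|\le4RD.$$

Fix $\zeta$ as in (2.4) and write $h=h(\zeta)$. We claim that $h^Tu\le\delta f(h)+O^*(D)$. For $s\in\mathcal W$, this follows from $h^Tu\le\delta h^Ts+HD$. For $s\notin\mathcal W$, it follows because $|h^Tu-\delta f(h)|$ and $1/D$ are both $O^*(1)$. Add $\tau$ times this inequality to (2.6), and use $O^*(\tau D)-\gamma D^2\le O^*(\tau^2)$. For all $y\in\Sigma$ we obtain

$$(c+\tau h)^Ty\le c_0+\tau\big(\delta f(h)+h^T\hat y\big)+\Psi(y-\hat y)-\epsilon_0+O^*(\tau^2). \tag{2.7}$$

*The instance.* For $y\in\mathbb R^m$, let $\xi(y)$ be the error in which $\xi_b$ and the first column of $\xi_A$ both equal $y$, and all other columns vanish. Let the reference point $\xi^1$ have first column $\hat y-a$, right side $\hat y+a$, and all other columns zero. Put $\rho=\sqrt2\,\bar R$ and $\epsilon=\epsilon_0$. Then

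$$\|\xi^1\|^2=2\|\hat y\|^2+2\|a\|^2\le\rho^2,\qquad\|\xi(y)-\xi^1\|_p=\Psi(y-\hat y).$$

Define $A$ and $b$ by the following identity in $\zeta$:

$$A(x_0+\tau^4\zeta)-b=-2\tau^2\big(c+\tau h(\zeta)\big).$$

Let $x=x_0+\tau^4\zeta$ and $\xi\in\mathscr S_\rho$, and let $y'$ be the average of $\xi_b$ and the first column of $\xi_A$. Then

$$\phi(x,\xi)=4\|y'\|^2+8\tau^2(c+\tau h)^Ty'+O^*(\tau^4). \tag{2.8}$$

*Bounds on $r(x)$.* The point $\xi(y')$ is the orthogonal projection of $\xi$ onto $\{\xi(y):y\in\mathbb R^m\}$. Hence $d^2:=\bar R^2-\|y'\|^2\ge0$ and $\|\xi-\xi(y')\|^2\le2d^2$. A nearest point $y\in\Sigma$ to $y'$ satisfies $\|y-y'\|\le d$, and so $\|\xi-\xi(y)\|\le2d$.

Apply (2.7) to this $y$. Replacing $y$ by $y'$ on the left, and $\Psi(y-\hat y)$ by $\|\xi-\xi^1\|_p$ on the right, costs $O^*(d)$. Substitute the result into (2.8) and use $-4d^2+O^*(\tau^2d)\le O^*(\tau^4)$. With $r_0:=4\bar R^2+8\tau^2c_0$, we get

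$$\phi(x,\xi)\le r_0+8\tau^3\big(\delta f(h)+h^T\hat y\big)+8\tau^2\big(\|\xi-\xi^1\|_p-\epsilon\big)+O^*(\tau^4). \tag{2.9}$$

The third term has nonpositive expectation under every feasible $P$. Conversely, let $s\in\mathcal W$ attain $f(h)$. The point mass at $\xi(y^s)$ is feasible, and by (2.8) it attains the resulting bound up to $O^*(\tau^4)$. Therefore

$$r(x)=r_0+8\tau^3\big(\delta f(h)+h^T\hat y\big)+O^*(\tau^4). \tag{2.10}$$

*Rounding.* Replace $c$ and $r_0$ by rational approximations within $\tau^4$, and round $\rho$ and $\epsilon$ upward by at most $\tau^4$. The point masses remain feasible. Both sides of (2.9) are $O^*(1)$-Lipschitz in $\xi$, so (2.9) extends to the enlarged ball. Thus (2.10) still holds. Take $\alpha=8\tau^3\delta$, and let $\tau$ be a sufficiently small fixed negative power of $X$. Then (2.5) and (2.10) give (2.4). ∎

### 2.3 Complexity of the DRLS

**Theorem 1** *Let $p\ne2$. With $\eta$ given in binary, the value problem and the solution problem are both NP-hard, even for $n=N=1$. Under the Exponential Time Hypothesis, there is $c_p>0$ such that neither can be solved in time $L^{O(1)}\eta^{-c_p}$, even for these instances.*

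**Proof** PARTITION asks whether positive integers $q_1,\dots,q_l$ can be given signs so that they sum to zero. Let $q=\sum_iq_i$, and put

$$w=(q,\,-q,\,0,\,2q_1,\dots,2q_l),\qquad h(\zeta)=(\zeta,\,\zeta,\,\zeta-1,\,0,\dots,0).$$

Append zeros if Lemma 1 needs a larger $k$. The set $\mathcal W$ contains $(-1,1,1,\dots,1)$. It is closed under negation and under changing $s_3$. It contains a vector with $s_1=s_2$ exactly when a partition exists. Hence

$$f(h(\zeta))=\begin{cases}2|\zeta|+|\zeta-1|&\text{if a partition exists},\\ |\zeta-1|&\text{otherwise}.\end{cases}$$

Apply Proposition 1 with $n=1$ and $H=10$. The function $\chi(\zeta)=(r(-1+\tau^4\zeta)-r_0)/\alpha$ is convex, and it is within $0.1$ of $f(h(\zeta))$ on $[-1,2]$. Comparing its values at $-1,0,1,2$ shows that its global minimum is attained in that interval.

If a partition exists, then $\min\chi\in[0.9,1.1]$. Also $\chi(0)\le1.1$ and $\chi(1/2)\ge1.4$, so convexity gives $\chi\ge1.4$ on $[1/2,\infty)$.

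If no partition exists, then $\min\chi\in[-0.1,0.1]$. Also $\chi(1)\le0.1$ and $\chi(1/2)\ge0.4$, so $\chi\ge0.4$ on $(-\infty,1/2]$.

Take $\eta=\alpha/(10(|r_0|+2\alpha))$, so that $\eta r^*\le\alpha/10$. An answer to the value problem separates the two cases. An answer to the solution problem has $\zeta<1/2$ in the first case and $\zeta>1/2$ in the second. This proves NP-hardness.

We also have $1/\eta\le(lq+1)^{O(1)}$. The textbook reduction from 3-SAT with $t$ clauses to PARTITION produces $O(t)$ integers of $O(t)$ bits each. For these instances, $L=t^{O(1)}$ and $1/\eta=2^{O(t)}$. If $c_p$ is small enough, an algorithm with the stated running time contradicts Theorem 8 in the Appendix. ∎

**Remark.** Reductions from PARTITION to norm maximization are classical; see Mangasarian and Shiau [15]. There the feasible set is a polytope supplied with the input. The hardness results of [10] and [6] use a recourse problem and a regret benchmark, respectively. In Theorem 1, the support is a Euclidean ball and the loss has the closed-form maximum (1.2). The difficulty comes only from the way the ball and the ground metric interact.

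### 2.4 Size of Conic Formulations

We say that $r$ has a *conic formulation of size $S$* if

$$r(x)=\inf\{t:\ M(x,t,y)\succeq0\text{ for some }y\}$$

for an affine map $M$ into the symmetric $S\times S$ matrices. The coefficients of $M$ may be arbitrary reals depending on the instance. Linear and second order cone constraints are included, with size equal to their total dimension.

**Theorem 2** *Let $p\ne2$. There is $c_p'>0$ such that, for infinitely many $m$, some instance of (1.3) with $m$ equations, $n\le m$ regressors and $N=1$ has no conic formulation of size less than $2^{m^{c_p'}}$. For $p=1$, the required size is $2^{\Omega(m^{1/13})}$.*

**Proof** Fix a large $d$. Use $k=d^2+1$ signs, named $s_0$, $s_{ij}$ for $i\le j\le d$, and $s'_{ij}$ for $i<j\le d$. Consider the equations

$$s_{ii}+s_{jj}-2s_{ij}-s'_{ij}-s_0=0\qquad(i<j).$$

Each left side is an integer of absolute value at most 6. Adding the equations with distinct powers of 7 as multipliers therefore gives one equivalent equation $w^Ts=0$.

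When $s_0=1$, the equations say that the bits $(1+s_{ij})/2$ and $(1+s'_{ij})/2$ are the two binary digits of $(1+s_{ii})/2+(1+s_{jj})/2$. In particular, the first bit is the product of the two summands. Thus a face of $\operatorname{conv}\mathcal W$ maps affinely onto the correlation polytope $\operatorname{conv}\{zz^T:z\in\{0,1\}^d\}$.

List the facet inequalities of $\operatorname{conv}\mathcal W$ as $h_l^Ts\le f(h_l)$, scaled so that $\|h_l\|_\infty\le1$. By Theorem 7(a),(c), the slack matrix

$$U_{l,s}:=f(h_l)-h_l^Ts\qquad(s\in\mathcal W)$$

has psd rank $2^{\Omega(d^{2/13})}$.

For each integer $H\ge k$, apply Proposition 1 with $n=k$ and $h(\zeta)=\zeta$. The number of equations does not depend on $H$. Let $\chi_H$ be the magnified objective in (2.4), and suppose that all these instances have formulations of size at most $S$.

After an affine change of variables, add the $2k$ inequalities $\|\zeta\|_\infty\le1$ to such a formulation and project onto $(\zeta,t)$. The resulting set lies in the epigraph of $\chi_H$, and it contains every point with $\|\zeta\|_\infty\le1$ and $t>\chi_H(\zeta)$. By (2.4), it contains the points $(h_l,f(h_l)+2/H)$. Also by (2.4), the affine functions $t-s^T\zeta+1/H$, $s\in\mathcal W$, are nonnegative on it.

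By Theorem 7(a), the matrix with entries $U_{l,s}+3/H$ has psd rank at most $S+2k+1$. Letting $H\to\infty$ and using Theorem 7(b) gives the same bound for $U$. Hence some $H$ yields an instance that requires size $2^{\Omega(d^{2/13})}$. Finally, $k\le m\le k^{O(1)}$, and $m=k$ when $p=1$. ∎

**Remark.** The encoding of a hard polytope by a single equation follows Pokutta and Van Vyve [18] and Avis and Tiwary [1]. The new step is Proposition 1, which places that polytope inside a least squares objective. Theorem 2 uses no complexity assumption. It shows that the polynomial-size formulation of [16, Theorem 6] has no counterpart on $\mathscr S_\rho$.

**Remark.** Theorems 1 and 2 also hold for Wasserstein distances of every order in $(1,\infty]$. Such an ambiguity set is contained in the one of order one and contains the same point masses, so Proposition 1 is unchanged. Order $\infty$ with $N=1$ is ordinary robust least squares over $\mathscr S_\rho\cap\{\xi:\|\xi-\xi^1\|_p\le\epsilon\}$.

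## 3 DRLS with the Euclidean Ground Metric

We begin with a bound that holds for every $p$. The $\ell_p$ diameter of $\mathscr S_\rho$ is at most $2\rho n'$, so from now on we may assume $\epsilon\le2\rho n'$. Moving a fraction $\epsilon/(2\rho n')$ of the mass to a maximizer in (1.2) gives

$$\bar\phi(x)\ \ge\ r(x)\ \ge\ \frac{\epsilon}{2\rho n'}\,\bar\phi(x)\ \ge\ \frac{\epsilon\rho}{2n'}\,(1+\|x\|^2). \tag{3.1}$$

Thus $r^*$, $1/r^*$ and the norm of every minimizer are at most $2^{L^{O(1)}}$. In particular, additive accuracy can be converted into relative accuracy with polynomially many extra bits.

**Theorem 3** *For $p=2$, the value and solution problems can be solved in time polynomial in $L$ and $\log(1/\eta)$.*

**Proof** By Theorem 5, $r(x)=\min_{\sigma\ge0}\Phi(x,\sigma)$, where

$$\Phi(x,\sigma)=\epsilon\sigma+\sum_j\pi_j\Phi_j(x,\sigma),\qquad\Phi_j(x,\sigma)=\max_{\xi\in\mathscr S_\rho}\{\phi(x,\xi)-\sigma\|\xi-\xi^j\|\}.$$

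The function $\Phi$ is convex on $\mathbb R^{n+1}$. Since $\Phi_j\ge0$, an optimal pair has $\sigma\le r^*/\epsilon$. Together with (3.1), this gives a box of polynomial bit length containing an optimal pair. Near this box, $\Phi$ has Lipschitz constant $2^{L^{O(1)}}$. By Theorem 6(a), it remains to evaluate each $\Phi_j$.

Put $z=(x,-1)$ and $e=Ax-b$. Write the matrix $[\xi_A,\xi_b]$ as $yz^T+Z$ with $Zz=0$, and write $\xi^j$ likewise as $y^jz^T+Z^j$. Then

$$\phi=\big\|e+\|z\|^2y\big\|^2,\qquad\|\xi\|^2=\|z\|^2\|y\|^2+\|Z\|^2,$$
$$\|\xi-\xi^j\|^2=\|z\|^2\|y-y^j\|^2+\|Z-Z^j\|^2.$$

These quantities are unchanged if we apply to $y$ an orthogonal map fixing $e$ and $y^j$. They are also unchanged if we apply to $Z$ an orthogonal map of $\{Z:Zz=0\}$ fixing $Z^j$. We may therefore restrict $y$ to the span of $e$, $y^j$ and one further independent vector, if there is one. We may similarly restrict $Z$ to a subspace of dimension at most two. Rational bases are found by linear algebra.

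Add one variable for $\|\xi-\xi^j\|$. The statement $\Phi_j(x,\sigma)\ge t$ then becomes the solvability of a system of quadratic equations and inequalities in at most six variables. Theorem 6(b) and bisection evaluate $\Phi_j$ to any prescribed number of bits in polynomial time. ∎

**Remark.** Bienstock [2] gives a general method for optimization with a fixed number of quadratic constraints, one of them ellipsoidal, and the subproblem above is of that type. We include the direct argument to complete the classification.

## 4 Approximating the DRLS for Every Ground Metric

We now construct a finite model of the kind used in [16, Section 4]. It has exponentially many scenarios, but its objective can be evaluated exactly by dynamic programming.

Fix an integer $Q\ge64n'^2$. For a mesh $\mu>0$ and a vector $v\in\mathbb Z^{n'}$, attach to the reference point $\xi^j$ the scenario $\tilde\xi=\xi^j+\mu v$. Define two integer counts and a transport cost:

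$$G(v)=\sum_l\left\lfloor\frac{\tilde\xi_l^2-(\xi_l^j)^2}{\rho\mu}\right\rfloor,\qquad C(v)=\sum_l\big\lceil|v_l|^p\big\rceil,\qquad\tilde d=\mu\big\lceil C(v)^{1/p}\big\rceil.$$

For $p=\infty$, use $C(v)=\|v\|_\infty$ and $\tilde d=\mu C(v)$. In all cases, $0\le\tilde d-\mu\|v\|_p\le2n'\mu$.

Call $(\mu,v)$ *admissible* for $j$ if $\mu=2^t\epsilon/Q$ for an integer $t\ge0$ and

$$\mu\le\frac\rho{2n'},\qquad\|v\|_\infty\le2Q,\qquad Q\mu\le\tilde d+\epsilon,\qquad G(v)\le\frac{\rho^2-\|\xi^j\|^2}{\rho\mu}+3n'. \tag{4.1}$$

A *plan* distributes each mass $\pi_j$ over the pairs admissible for $j$. Let $\tilde r(x)$ be the largest value of $\mathbb E[\phi(x,\tilde\xi)]$ over plans with $\mathbb E[\tilde d]\le\epsilon$. The pair $(\epsilon/Q,0)$ is admissible and has cost zero. The plans do not depend on $x$, so $\tilde r$ is convex.

**Proposition 2** *Let $\beta=64n'^2/Q$. Then $|\tilde r(x)-r(x)|\le2\beta\,r(x)$ for all $x$.*

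**Proof** Given $j$ and $\xi\in\mathscr S_\rho$, choose the least $t\ge0$ for which $\mu=2^t\epsilon/Q$ satisfies $\|\xi-\xi^j\|_\infty\le2Q\mu$. Obtain $v$ by rounding $(\xi-\xi^j)/\mu$ toward zero.

We check that this pair is admissible. If $t=0$, then $Q\mu=\epsilon$ and $\mu\le2\rho n'/Q$. If $t\ge1$, then $Q\mu<\|\xi-\xi^j\|_\infty\le2\rho$, so $\|v\|_\infty\ge Q$ and $\tilde d\ge Q\mu$. The first three conditions of (4.1) follow in both cases. The last follows from

$$\|\tilde\xi\|^2\le(\rho+\mu\sqrt{n'})^2\le\rho^2+3n'\rho\mu.$$

Conversely, an admissible pair has $\|\tilde\xi\|^2\le\rho^2+4n'\rho\mu$. We match it with the projection $\xi$ of $\tilde\xi$ onto $\mathscr S_\rho$.

In both directions, writing $d=\|\xi-\xi^j\|_p$, the matched points satisfy

$$\|\xi-\tilde\xi\|\le2n'\mu\le\rho,\qquad|d-\tilde d|\le4n'^2\mu.$$

The third condition of (4.1) then gives $\mu\le2(\min\{d,\tilde d\}+\epsilon)/Q$. Consequently, when a feasible plan of either model is transferred to the other, we have $\mathbb E[\mu]\le4\epsilon/Q$, and the new expected cost is at most $(1+\beta)\epsilon$.

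On $\mathscr S_{2\rho}$, the function $\phi(x,\cdot)$ has Lipschitz constant at most $4\bar\phi(x)/\rho$. By (3.1), the transfer changes the expected loss by at most

$$\frac{32n'\epsilon\,\bar\phi(x)}{\rho Q}\le\beta\,r(x).$$

To restore the budget, give the transferred plan weight $1/(1+\beta)$ and leave the remaining mass at the reference points. Since losses are nonnegative, we obtain $\tilde r\ge(1-\beta)r/(1+\beta)$ and $r\ge(\tilde r-\beta r)/(1+\beta)$. These inequalities imply the claim. ∎

**Theorem 4** *For every fixed $p$, the value and solution problems can be solved deterministically in time polynomial in $L$ and $1/\eta$.*

**Proof** Take $Q=\lceil640n'^2/\eta\rceil$, so that $2\beta\le\eta/5$. We show how to evaluate $\tilde r$ at a rational $x$. There are polynomially many meshes. Fix $j$ and $\mu$, and put $z=(x,-1)$.

For $\|v\|_\infty\le2Q$, the counts $G$ and $C$ and all their partial values are integers bounded by a polynomial in $n'$ and $Q$. They accumulate entry by entry, by addition or, for $C$ when $p=\infty$, by taking maxima.

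View $v$ as an $m\times(n+1)$ matrix. Within row $i$, process the entries in order. For each attainable pair of partial counts, store the least and greatest partial values of $\sum_lv_{il}z_l$. The squared residual of row $i$ is a convex function of this sum. Its maximum for a given pair of counts is therefore attained at one of the two stored values.

Next process the rows in order, storing the greatest total loss for each pair of accumulated counts. The remaining conditions in (4.1), and the cost $\tilde d$, depend on $v$ only through the final counts. Among scenarios with the same $j$, $\mu$ and counts, only one with the greatest loss is needed. Thus $\tilde r(x)$ is the value of an explicit linear program of polynomial size.

Use (3.1) to choose a box containing a minimizer of $r$. Near this box, the Lipschitz constant of $\tilde r$ is $2^{L^{O(1)}}$. By Theorem 6(a), we can minimize $\tilde r$ over the box to additive error $\eta r^*/10$. By Proposition 2, the resulting $x$ satisfies

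$$r(x)\le\frac{1+3\eta/10}{1-\eta/5}\,r^*\le(1+\eta)r^*,\qquad|\tilde r(x)-r^*|\le\eta r^*.\qquad∎$$

**Remark.** Rounding followed by dynamic programming is the knapsack technique of Ibarra and Kim [11]. Here the mesh grows with the distance moved, which keeps the method polynomial even when $\epsilon/\rho$ is exponentially small. The loss itself is never rounded, which keeps the outer problem convex.

## 5 Concluding Remarks

We have classified the Kantorovich DRLS problem on the Frobenius ball for the $\ell_p$ ground metrics. Unless P = NP, the Euclidean metric is the only one of them that allows a running time polynomial in the input length and the number of bits of accuracy. For every other $p$, polynomial dependence on $1/\eta$ is achievable, and some power of $1/\eta$ is necessary under the Exponential Time Hypothesis. For these metrics, exact conic formulations of polynomial size do not exist in general. We have not determined the best exponent of $1/\eta$, or whether the Euclidean case has a small conic formulation.

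## 6 Appendix

This appendix states the published results used in the proofs, in the forms we need.

**Theorem 5 (duality; [7, 17])** *For the function $r$ in (1.3),*

$$r(x)=\min_{\sigma\ge0}\Big\{\epsilon\sigma+\sum_{j=1}^N\pi_j\max_{\xi\in\mathscr S_\rho}\big[\phi(x,\xi)-\sigma\|\xi-\xi^j\|_p\big]\Big\}.$$

**Theorem 6 (algorithmic tools)**

(a) ([9, Theorem 4.3.13]) *Let $F:\mathbb R^d\to\mathbb R$ be convex and given by an oracle that returns its values to any requested accuracy. Suppose a full-dimensional rational box is given, together with a Lipschitz bound for $F$ on a unit neighborhood of the box. Then a point of the box that minimizes $F$ over it to additive error $2^{-t}$ can be found in oracle time polynomial in $t$ and the bit length of these data.*

(b) ([19]) *Solvability over the reals of a system of rational polynomial equations and inequalities, of fixed degree and in a fixed number of variables, can be decided in polynomial time.*

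The *psd rank* of a nonnegative matrix $U$ is the least $S$ such that $U_{ij}=\operatorname{tr}(V_iW_j)$ for positive semidefinite $S\times S$ matrices $V_i,W_j$. A *lift of size $S$* of a set expresses it as an affine image of the solution set of an $S\times S$ linear matrix inequality. Lifts of polytopes pass to faces and affine images without an increase in size.

**Theorem 7 (positive semidefinite rank)**

(a) ([8, 5]) *The least size of a lift of a polytope of positive dimension equals the psd rank of its slack matrix. If a set has a lift of size $S$, then the values of finitely many affine functions that are nonnegative on the set, at finitely many of its points, form a matrix of psd rank at most $S+1$.*

(b) ([5]) *The matrices of a given shape with psd rank at most $S$ form a closed set.*

(c) ([14]) *Every lift of $\operatorname{conv}\{zz^T:z\in\{0,1\}^d\}$ has size $2^{\Omega(d^{2/13})}$.*

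The Exponential Time Hypothesis asserts that, for some $c>0$, 3-SAT with $t$ variables cannot be decided in time $O(2^{ct})$.

**Theorem 8 (Impagliazzo, Paturi and Zane [12])** *Under the Exponential Time Hypothesis, there is $c>0$ such that 3-SAT with $t$ clauses cannot be decided in time $O(2^{ct})$.*
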